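\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Blinded Sample Size Re-estimation with Arbitrary Rules: Exact Worst-Case Type I Error and an Optimal Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blinded sample size re-estimation is usually followed by an unadjusted Wald test. Xu, Li and Friede recently justified this practice for asymptotically linear estimators when the re-estimated sample size is asymptotically deterministic. We remove that restriction. The sample size may be any function of the pooled pilot data, and the two arms may have different distributions under the null hypothesis. We find the limit law of the Wald statistic given the blinded data and show that it is governed by one explicit correlation $\rho$. The test keeps its level under every blinded rule if and only if $\rho=0$. In general its largest type~I error converges to $\alpha+(2\pi)^{-1}\exp(-z_{1-\alpha}^2/2)\arcsin\rho$. We then construct a corrected statistic that is asymptotically standard normal for every pair of distributions and every blinded rule with a non-negligible second stage. It equals the Wald statistic when the protocol is followed, and it is locally asymptotically most powerful among all valid ways of departing from the protocol. In particular, it improves on the inverse normal combination test.
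\end{abstract}

\section{Introduction}

An internal pilot study allows the size of a trial to be revised in mid-course \citep{WB}. When the revision uses only pooled data \citep{GS,KF}, the trial is customarily analysed as though its size had been fixed in advance.

A large-sample justification was given by \citet{Gov}. The most general one we know is Theorem~1 of \citet{XLF}, which covers asymptotically linear estimators and sample sizes that are smooth functions of a blinded $Z$-estimator. Its proof shows that the ratio of the final sample size to a deterministic target tends to one, and then applies Anscombe's theorem. It therefore excludes rules that remain random in the limit. Examples are a choice between two sample sizes with a threshold near the true nuisance parameter, a rule based on a pilot of bounded size, and an unplanned decision by a committee that has seen the pooled data.

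Two kinds of results are available for such rules. If the arms have identical distributions, permutation tests remain valid after blinded adaptations \citep{PP}, and this carries over asymptotically to $t$-tests \citep{PGP}; see \citet{Sch} for a recent treatment of McNemar's test. If the distributions differ, the level can be exceeded. For normal outcomes with a non-inferiority or equivalence margin, this was studied by \citet{FK}, \citet{GL} and \citet{GYW}. The last paper remarks on the difficulty of finding an analytical upper limit for the inflation. The work closest to ours is \citet{ZPM}, on normal endpoints with a treatment effect on a secondary endpoint. They condition on the blinded data through the posterior probabilities of treatment, maximize the conditional error, and evaluate the resulting bounds numerically. We use the same strategy. For fully unblinded data, the maximal error is due to \citet{PH}, and the standard remedy is the inverse normal combination test \citep{CHW,LW}.

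To our knowledge, there is no general limit theorem for arbitrary blinded rules when the arms differ, and no test known to be optimal for them. This case arises under unequal variances, under contamination of one arm, with every non-zero margin, and whenever the coverage of a confidence interval is of interest.

We prove four results. Theorem~\ref{t1} gives the limit law of the Wald statistic conditionally on the blinded data. It contains the theorem of \citet{XLF}, and when the arms share a distribution and an estimator it makes all their conditions on the pilot size, the sample size function and the $Z$-estimator unnecessary. Theorem~\ref{t2} gives the worst-case type~I error in closed form, and hence a necessary and sufficient condition for validity under all rules. Theorem~\ref{t3} restores asymptotic normality when this condition fails. Theorem~\ref{t4} shows that the correction is optimal. The correction follows the conditional error principle of \citet{MS}. Here the conditional error depends on unknown distributions, an obstacle treated numerically in parametric models by \citet{GBB}. Our statistic matches it asymptotically for all distributions at once.

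Section~\ref{s2} describes the framework and states the results. Section~\ref{s3} evaluates them numerically, and Section~\ref{s4} concludes. Proofs and examples are in Sections~\ref{sA} and~\ref{sB} of the Supplementary Materials.

\section{Blinded sample size re-estimation with arbitrary rules}\label{s2}

\subsection{General framework}

Let $X_1,X_2,\ldots\sim P$ and $Y_1,Y_2,\ldots\sim Q$ be independent observations from the treatment and control arms. They take values in $\mathbb R^p$, so they may include covariates and secondary endpoints. No relation between $P$ and $Q$ is assumed. The allocation ratio is $r:1$ with $r\in\mathbb N^+$, and we call $O_j=(X_{r(j-1)+1},\ldots,X_{rj},Y_j)$ the $j$th \emph{unit}.

The parameters $\theta_1$ of $P$ and $\theta_2$ of $Q$ have estimators satisfying
\begin{equation}\label{al}
\begin{aligned}
\sqrt m(\widehat\theta_{1,m}-\theta_1)&=m^{-1/2}\textstyle\sum_{i\le m}\varphi_1(X_i)+o_p(1),\\
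\sqrt n(\widehat\theta_{2,n}-\theta_2)&=n^{-1/2}\textstyle\sum_{j\le n}\varphi_2(Y_j)+o_p(1).
\end{aligned}
\end{equation}
The influence functions are centred and have variances $\tau_1^2,\tau_2^2\in(0,\infty)$, with consistent estimators $\widehat\tau_{1,m}^2,\widehat\tau_{2,n}^2$. The Wald statistic for $H_0:\theta_1-\theta_2=\delta$ based on $n$ units is
\[
T_n=\frac{\sqrt n\,(\widehat\theta_{1,rn}-\widehat\theta_{2,n}-\delta)}{(\widehat\tau_{1,rn}^2/r+\widehat\tau_{2,n}^2)^{1/2}} .
\]
We assume that $(P,Q)$ satisfies $H_0$. The test rejects when $T_n>z=z_{1-\alpha}$, where $0<\alpha<1/2$.

The pilot consists of the first $n_1$ units. Let $Z_1,\ldots,Z_{n_p}$, $n_p=(r+1)n_1$, be its observations without labels, listed in uniformly random order. Let $\B$ be the $\sigma$-field generated by them and by an independent auxiliary variable. A \emph{blinded rule} is any $\B$-measurable integer $N\ge n_1$. The trial ends after $N$ units, and
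\[
t=n_1/N
\]
is the information fraction of the pilot. Limits are taken along a sequence of designs $(n_1,N)$, with $P$, $Q$ and $r$ fixed.

Write $Ph=\int h\,dP$. Let $\HH$ be the space of pairs $f=(f_1,f_2)\in L^2(P)\times L^2(Q)$ with $Pf_1=Qf_2=0$, with inner product
\[
\langle f,f'\rangle=rP(f_1f_1')+Q(f_2f_2').
\]
Let $f(O_j)$ be the sum of $f_1$ over the treated patients of unit $j$, plus $f_2(Y_j)$. The two stages give the normalized sums
\[
S_1f=n_1^{-1/2}\sum_{j\le n_1}f(O_j),\qquad S_2f=(N-n_1)^{-1/2}\sum_{n_1<j\le N}f(O_j),
\]
with $S_2f=0$ if $N=n_1$. Put $\sigma^2=\tau_1^2/r+\tau_2^2$ and $\psi=(\varphi_1/(r\sigma),-\varphi_2/\sigma)$. Then $\|\psi\|=1$, and the linear part of $T_N$ is
\[
L_N=\sqrt t\,S_1\psi+\sqrt{1-t}\,S_2\psi .
\]

Let $H=rP+Q$. For $h\in L^2(H)$, put $[h]=(h-Ph,h-Qh)\in\HH$. The sum $S_1[h]=n_1^{-1/2}\{\sum_kh(Z_k)-n_1Hh\}$ does not involve the labels. The largest correlation between such a sum and $S_1\psi$ is
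\[
\rho=\sup\{\langle\psi,[h]\rangle:\ \|[h]\|\le1\}\in[0,1].
\]
By Lemma~\ref{l1} below, $\psi$ has an orthogonal projection $[g]$ on $\{[h]:h\in L^2(H)\}$, and $\|[g]\|=\rho$. We write
\[
\chi=\psi-[g],\qquad G=S_1[g].
\]
Thus $G$ is the part of the pilot statistic that is visible under blinding.

\subsection{Corrected test statistic}\label{s22}

Let $t_0=n_1/N_0$ be the information fraction under the protocol. The protocol size $N_0$ may be fixed, or it may come from a rule of \citet{XLF}. For $t<1$ define
\begin{equation}\label{lam}
\begin{aligned}
\lambda(\rho,t,t_0)&=\frac{\rho^2\sqrt{tt_0}+\sqrt{(1-t)\{1-t+(t-t_0)\rho^2\}}}{1-t+t\rho^2},\\
\gamma(\rho,t,t_0)&=\frac{\sqrt{t_0}-\lambda(\rho,t,t_0)\sqrt t}{\sqrt{1-t}} .
\end{aligned}
\end{equation}
Fix nested finite Borel partitions $\Pi_k$ that generate the Borel sets, with $J_k$ cells. Fix also constants $K_k\to\infty$ with $K_k^4J_k/k\to0$. Let $\mathcal H_k$ be the set of functions that are constant on the cells of $\Pi_k$ and bounded in absolute value by $K_k$. Given $k$ units, let $\|(f_1,f_2)\|_k^2$ be $r$ times the empirical variance of $f_1(X)$ plus the empirical variance of $f_2(Y)$. Let $\widehat\psi$ be an estimator of $\psi$ from these units. For a single function $h$, let $h(O_j)$ be its sum over all patients of unit $j$.

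The following steps are carried out after final unblinding. The sample splitting is as in \citet{Schick}.

\begin{description}
\item[Step 1: Regression.] Split $\{1,\ldots,n_1\}$ into two fixed halves $I_1,I_2$, of sizes differing by at most one. For $\ell=1,2$, use the $k$ pilot units outside $I_\ell$ to compute a measurable minimizer $\widehat g_\ell$ of $\|\widehat\psi-(h,h)\|_k$ over $h\in\mathcal H_k$. Let $\widehat\rho$ be the average of the two values $\|(\widehat g_\ell,\widehat g_\ell)\|_k$, truncated at $1$.
\item[Step 2: Contrast between stages.] Compute
\[
D=\sqrt{n_1(1-t)}\sum_{\ell=1}^2\frac{|I_\ell|}{n_1}\Bigg\{\frac1{|I_\ell|}\sum_{j\in I_\ell}\widehat g_\ell(O_j)-\frac1{N-n_1}\sum_{n_1<j\le N}\widehat g_\ell(O_j)\Bigg\}.
\]
\item[Step 3: Final analysis.] Reject $H_0$ if $\widetilde T>z$, where
\[
\widetilde T=\lambda(\widehat\rho,t,t_0)\,T_N+\gamma(\widehat\rho,t,t_0)\,D .
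\]
If $t=1$, put $\widetilde T=T_N$.
\end{description}
The statistic uses the realized value of $N$, but not the rule that produced it.

\subsection{Theoretical results}

We use the following conditions.
\begin{itemize}
\item[C1] $N\pto\infty$.
\item[C2] $T_N-L_N\pto0$.
\item[C3] The estimator $\widehat\psi$ based on $k$ units satisfies $\|\widehat\psi-\psi\|_k\pto0$ as $k\to\infty$.
\end{itemize}
Condition C2 says that \eqref{al} and the consistency of the variance estimators persist at the random size $N$. Lemma~\ref{l3} verifies it for all rules at once. Condition C3 is needed only for $\widetilde T$. The plug-in estimator satisfies it for continuously differentiable functions of sample means with finite second moments.

For tight $\B$-measurable $\mu$ and $v\ge0$, we write $S\approx_\B\Nor(\mu,v)$ if
\[
\E(e^{isS}\mid\B)-e^{is\mu-s^2v/2}\pto0\quad\text{for every }s\in\mathbb R.
\]
Let $e=r\,dP/dH\in[0,1]$, the posterior probability of treatment, and let $w=e(1-e)$.

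\begin{lemma}[Blinded projection]\label{l1}
Every $f\in\HH$ can be written as $[g_f]+f^\perp$, with $g_f\in L^2(H)$ and $f^\perp$ orthogonal to all $[h]$. Moreover,
\begin{equation}\label{rho}
\rho^2=1-\min_{c\in\mathbb R}\int w\,(\psi_1-\psi_2-c)^2\,dH ,
\end{equation}
and $\rho=0$ if and only if the signed measures $\varphi_1\,dP$ and $\varphi_2\,dQ$ are equal.
\end{lemma}

\begin{lemma}[Conditional normality of the hidden part]\label{l2}
If $n_1\to\infty$, then for every $f\in\HH$ and $s_0<\infty$,
\[
\sup_{|s|\le s_0}\big|\E(e^{isS_1f^\perp}\mid\B)-e^{-s^2\|f^\perp\|^2/2}\big|\pto0 .
\]
\end{lemma}

\begin{lemma}[Linearization under every rule]\label{l3}
Let the variance estimators be strongly consistent. Suppose that each estimator either has a remainder in \eqref{al} that tends to zero almost surely, or is a function, differentiable at the population mean, of the sample mean of a square-integrable vector. Then C2 holds for every sequence of blinded rules satisfying C1.
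\end{lemma}

\begin{theorem}[Asymptotic normality under arbitrary rules]\label{t1}
For every sequence of blinded rules satisfying C1 and C2,
\begin{equation}\label{main}
T_N\approx_\B\Nor\big(\sqrt t\,G,\ 1-t\rho^2\big).
\end{equation}
In particular, $T_N\dto\Nor(0,1)$ in each of the following cases:
\begin{itemize}
\item[(i)] $\rho=0$, and then $T_N\approx_\B\Nor(0,1)$;
\item[(ii)] $t-c\pto0$ for some deterministic sequence $c$.
\end{itemize}
\end{theorem}

\begin{rem}[Relation to \citealp{XLF}]
Under their Assumptions N1--N5 and R1--R4, their Lemma~1 gives $N/n(\eta_0)\pto1$ for a deterministic target $n(\eta_0)\to\infty$. This implies C1 and (ii). Their N5 and variance consistency then give C2. Their Theorem~1 is therefore contained in case (ii); its unstudentized form follows by using the true variances.

In their model $P=Q$ under $H_0$, so case (i) applies as soon as both arms use the same influence function. For the estimators of Lemma~\ref{l3}, all of N1--N3, N5 and R1--R4 can then be replaced by $N\pto\infty$. The pilot may be bounded, the nuisance estimator inconsistent and the rule discontinuous. Since the sequence of designs is arbitrary, $\sup_x|\Pb(T_N\le x)-\Phi(x)|$ tends to zero as $n\to\infty$, uniformly over all pilot sizes and all blinded rules with $N\ge n$.
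\end{rem}

The next result shows that case (i) cannot be enlarged. For $0\le a<b\le1$, let $\mathcal R(a,b)$ be the set of blinded rules with $a\le t\le b$.

\begin{theorem}[Exact worst-case type I error]\label{t2}
Let $n_1\to\infty$, and let C2 hold for every sequence of rules in $\mathcal R(a,b)$. Then
\begin{equation}\label{arc}
\sup_{N\in\mathcal R(a,b)}\Pb(T_N>z)\ \rightarrow\ \alpha+\frac{e^{-z^2/2}}{2\pi}\Big\{\arcsin(\rho\sqrt b)-\arcsin(\rho\sqrt a)\Big\}.
\end{equation}
Hence the Wald test has asymptotic level $\alpha$ under all these rules if and only if $\varphi_1\,dP=\varphi_2\,dQ$.
\end{theorem}

For $a=0$ and $b=\rho=1$, the limit is the value $\alpha+e^{-z^2/2}/4$ of \citet{PH}. For unrestricted rules, blinding thus multiplies the maximal inflation by exactly $(2/\pi)\arcsin\rho$. The maximizing rule is tuned to $(P,Q)$, but Example~\ref{e3} shows that a simple threshold rule can already fail.

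We now turn to the corrected statistic. Put $\lambda_{\rm c}=\sqrt{tt_0}+\sqrt{(1-t)(1-t_0)}$.

\begin{lemma}[Properties of the weights]\label{l4}
For $\rho,t_0\in[0,1]$ and $t\in[0,1)$, the weights \eqref{lam} satisfy
\[
\lambda\sqrt t+\gamma\sqrt{1-t}=\sqrt{t_0},\qquad \lambda^2+\rho^2\gamma^2=1,\qquad \lambda_{\rm c}\le\lambda\le1 .
\]
If $t=t_0$, then $(\lambda,\gamma)=(1,0)$. If $\rho=0$, then $\lambda=1$. If $\rho<1$ and $t\ne t_0$, then $\lambda>\lambda_{\rm c}$.
\end{lemma}

\begin{theorem}[Validity for every rule and every pair of distributions]\label{t3}
Let $n_1\to\infty$. Let $t_0\in[0,1]$ be $\B$-measurable with $t_0\pto t_*$ for a constant $t_*<1$. Let $N$ be any blinded rule with $\Pb(t\le b)\to1$ for some $b<1$. Under C2 and C3,
\[
\widetilde T\approx_\B\Nor\big(\sqrt{t_*}\,G,\ 1-t_*\rho^2\big),\qquad\text{and}\qquad \widetilde T\dto\Nor(0,1).
\]
Furthermore, $\widetilde T=T_N$ whenever $t=t_0$, and $\widetilde T-T_N\pto0$ if $\rho=0$ or $t\pto t_*$.
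\end{theorem}

Whatever the rule, $\widetilde T$ has the conditional limit law that the Wald statistic would have had under the protocol. The choice $t_0=0$ needs no protocol and gives $\widetilde T\approx_\B\Nor(0,1)$. Since $\widetilde T$ is linear in $\delta$, it also yields a confidence interval, whose length is that of the Wald interval divided by $\lambda(\widehat\rho,t,t_0)$.

To study power, let $\Pb_f$, for $f\in\HH$, be the law of the trial when the arms have distributions
\[
dP_f\propto\{1+\tanh(f_1/\sqrt{n_1})\}\,dP,\qquad dQ_f\propto\{1+\tanh(f_2/\sqrt{n_1})\}\,dQ .
\]
For parameters that are pathwise differentiable with gradients $\varphi_1$ and $\varphi_2$, the effect under $\Pb_f$ is $\delta+\sigma\langle\psi,f\rangle/\sqrt{n_1}+o(n_1^{-1/2})$. We therefore call $f$ a \emph{local null} if $\langle\psi,f\rangle=0$, and a \emph{local alternative} if $\langle\psi,f\rangle>0$.

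Fix sequences of blinded rules $N_0$ and $N$. A test $\phi\in[0,1]$ is any function of the blinded information and the first $N$ unblinded units. For $B\in\B$, put
\[
\phi^B=1_B\,\phi+1_{B^c}\,1\{T_{N_0}>z\}.
\]
This procedure switches to the size $N$ and the test $\phi$ on $B$, and follows the protocol otherwise. We call $\phi$ \emph{valid} if the level is kept however the decision to switch is made, that is, if
\[
\limsup\ \sup_{B\in\B}\E_f\phi^B\le\alpha\quad\text{for every local null }f.
\]

\begin{theorem}[Optimality]\label{t4}
Let $n_1\to\infty$, let $t,t_0\in[a,b]\subset(0,1)$, and let $t_0\pto t_*$. Assume C2 for $N$ and $N_0$, and C3. Then, under every $\Pb_f$,
\begin{equation}\label{loc}
\widetilde T\approx_\B\Nor\Big(\sqrt{t_*}\,\{G-\langle[g],f\rangle\}+\frac{\lambda(\rho,t,t_*)}{\sqrt t}\langle\psi,f\rangle,\ 1-t_*\rho^2\Big).
\end{equation}
The test $\widetilde\phi=1\{\widetilde T>z\}$ is valid. For every valid test $\phi$ and every local alternative $f$,
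\[
\limsup\ \sup_{B\in\B}\big(\E_f\phi^B-\E_f\widetilde\phi^B\big)\le0 .
\]
\end{theorem}

\begin{rem}[Comparison with the combination test]
The inverse normal combination of the two stagewise Wald statistics is $\sqrt{t_0}\,S_1\psi+\sqrt{1-t_0}\,S_2\psi+o_p(1)$. By Step~2 in the proof of Theorem~\ref{t4}, it satisfies \eqref{loc} with $\lambda_{\rm c}$ in place of $\lambda$. By Lemma~\ref{l4}, it has strictly smaller limiting power than $\widetilde T$ if $\rho<1$ and $|t-t_*|$ stays away from zero with probability bounded away from zero. As $\rho$ goes from $0$ to $1$, the corrected test passes from the Wald test to the combination test.
\end{rem}

\section{Numerical illustration}\label{s3}

Consider a difference of means with $r=1$ and densities $p$ and $q$. Formula \eqref{rho} becomes
\[
1-\rho^2=\frac{4}{\tau_1^2+\tau_2^2}\,\min_c\int(x-c)^2\frac{p(x)q(x)}{p(x)+q(x)}\,dx .
\]
Table~\ref{tab} gives the limit \eqref{arc} for $\alpha=0.025$. It also gives the efficiency $\lambda^2$ of $\widetilde T$, relative to a fixed design of the same size, when a protocol with $t_0=1/2$ is doubled in size to $t=1/4$. The entries are numerical evaluations of the formulas, not simulations.

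\begin{table}[htbp]
\centering\small
\caption{Limiting worst-case type I error of the Wald test, and efficiency of the corrected test}\label{tab}
\begin{tabular}{llcccc}
\toprule
&&&\multicolumn{2}{c}{Worst-case error}&\\
\cmidrule(lr){4-5}
$P$&$Q$&$\rho$&$0<t\le1$&$\frac14\le t\le\frac12$&$\lambda^2$\\
\midrule
$\Nor(0,1)$&$\Nor(0,1)$&0&0.025&0.025&1\\
$\Nor(0.5,1)$, with $\delta=0.5$&$\Nor(0,1)$&0.33&0.033&0.027&0.994\\
$0.9\,\Nor(0,1)+0.1\,\Nor(0,16)$&$\Nor(0,1)$&0.64&0.041&0.028&0.975\\
$\Nor(0,1)$&$\Nor(0,4)$&0.73&0.044&0.029&0.967\\
\multicolumn{2}{l}{Mutually singular $P$ and $Q$}&1&0.062&0.031&0.933\\
\bottomrule
\end{tabular}
\end{table}

The third and fourth rows are null scenarios from the simulations of \citet{XLF}. Their smooth rules are covered there by Theorem~\ref{t1}(ii), but other blinded rules raise the error above $0.04$. The combination test has efficiency $0.933$ in every row. In these two scenarios, the corrected test removes at least half of that loss.

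\section{Conclusions}\label{s4}

The unadjusted Wald test has two separate justifications after a blinded review. Either the rule is asymptotically deterministic, or the pooled data are asymptotically uninformative about the statistic, which means $\rho=0$. When $\rho>0$, the possible inflation is given exactly by \eqref{arc}. The statistic $\widetilde T$ removes it at the smallest possible cost in local power, and leaves the analysis unchanged when the protocol is followed.

The results are asymptotic. They hold for each pair $(P,Q)$ and, in the setting of Theorem~\ref{t4}, along local perturbations of it. We do not claim uniformity over all pairs, and the finite-sample behaviour of the regression in Step~1 remains to be studied. We have treated one review in which the order of recruitment reveals nothing about the labels. Known randomization blocks can reveal more \citep{ZPM}. Such designs, and repeated reviews, are natural subjects for further work.

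\appendix
\section*{Supplementary Materials}

\section{Proofs}\label{sA}

Adding $o_p(1)$ to $S$ does not affect the relation $S\approx_\B\Nor(\mu,v)$. The relation has two further consequences.
\begin{itemize}
\item[F1] If $V$ is a $\B$-measurable vector and $(V,\mu,v)\dto(V^*,\mu^*,v^*)$, then $(V,S)\dto(V^*,\mu^*+\sqrt{v^*}\,\xi)$, where $\xi$ is standard normal and independent of $(V^*,\mu^*,v^*)$.
\item[F2] If $v$ is bounded away from zero, then $\Pb(S>z\mid\B)-\Phi\{(\mu-z)/\sqrt v\}\to0$ in $L^1$.
\end{itemize}
F1 follows from the joint characteristic function. For F2, apply F1 along subsequences, with $V$ the sign of the difference.

Let $\mathcal F_1$ be generated by $\B$ and the unblinded pilot. The units $O_j$, $j>n_1$, are independent of $\mathcal F_1$. We write
\[
R_1=S_1\chi,\qquad R_2=S_2\chi,\qquad G_2=S_2[g].
\]

\subsection{Proof of Lemma \ref{l1}}

Let $\bar w=\int w\,dH$. Put $c_f=\bar w^{-1}\int w(f_1-f_2)\,dH$ if $\bar w>0$, and $c_f=0$ otherwise. Define
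\[
d_f=f_1-f_2-c_f,\qquad g_f=e(f_1-c_f)+(1-e)f_2,\qquad f^\perp=\big((1-e)d_f,\,-e\,d_f\big).
\]
Since $r\,dP=e\,dH$ and $dQ=(1-e)\,dH$, we have $g_f\in L^2(H)$ and $\int wd_f^2\,dH<\infty$. Also $\int wd_f\,dH=0$, so both components of $f^\perp$ are centred. Hence $f-f^\perp=(g_f+c_f,g_f)$ is centred and equals $[g_f]$. For $h\in L^2(H)$,
\[
\langle f^\perp,[h]\rangle=\int wd_fh\,dH-\int wd_fh\,dH=0 .
\]
Moreover,
\[
\|f^\perp\|^2=\int\{e(1-e)^2+(1-e)e^2\}d_f^2\,dH=\int wd_f^2\,dH .
\]
The constant $c_f$ minimizes $\int w(f_1-f_2-c)^2\,dH$, so taking $f=\psi$ gives \eqref{rho}. Finally, $\sigma\langle\psi,[h]\rangle=P(\varphi_1h)-Q(\varphi_2h)$. This vanishes for all $h$ exactly when $\varphi_1\,dP=\varphi_2\,dQ$. \eop

\subsection{Proof of Lemma \ref{l2}}

The labels form a rejective sample in the sense of \citet{Haj}. We use the classical Fourier method for conditioned sums; see \citet{Holst}.

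If $\bar w=0$, then $f^\perp=0$ and there is nothing to prove. Let $\bar w>0$. Write $n=n_1$, $d=d_f$ and $v=\|f^\perp\|^2$, and let $e_k,w_k,d_k$ be the values of $e,w,d$ at $Z_k$. Let $A_k$ indicate that $Z_k$ comes from the treatment arm. Then
\[
S_1f^\perp=n^{-1/2}\sum_k(A_k-e_k)d_k .
\]
The vector $A$ is uniform on the binary vectors with sum $rn$. Given $A$, the $Z_k$ are independent with $H$-densities $e/r$ or $1-e$. Therefore, given $\B$, the $A_k$ are distributed as independent Bernoulli$(e_k)$ variables conditioned to have sum $rn$.

Let $m_k$ be the characteristic function of a centred Bernoulli$(e_k)$ variable, and put $\zeta=n^{-1/2}(rn-\sum_ke_k)$. Fourier inversion gives $\E(e^{isS_1f^\perp}\mid\B)=I(s)/I(0)$, where
\[
I(s)=\int_{-\pi\sqrt n}^{\pi\sqrt n}e^{-iy\zeta}\prod_km_k\Big(\frac{y+sd_k}{\sqrt n}\Big)\,dy .
\]
By the strong law, $n^{-1}\sum_kF(Z_k)\to HF$ almost surely for $F\in L^1(H)$. We work on the event where this holds for $w$, $wd$, $wd^2$, $w1\{|d|\le K\}$ and $w(1+d^2)1\{|d|>K\}$, for all $K\in\mathbb N$.

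Fix $s$ and $y$. Since $\int wd\,dH=0$, we have $n^{-1}\sum_kw_k(y+sd_k)^2\to\bar wy^2+vs^2$. The Lindeberg sum is at most
\[
n^{-1}\sum_kw_k(y+sd_k)^2\,1\{|y+sd_k|>\varepsilon\sqrt n\}.
\]
It tends to zero because, for each $K$, the indicator is eventually at most $1\{|d_k|>K\}$. Hence the product in $I(s)$ converges to $\exp\{-(\bar wy^2+vs^2)/2\}$.

For domination, choose $K$ with $\int w1\{|d|\le K\}\,dH>0$. We have
\[
|m_k(x)|^2=1-4w_k\sin^2(x/2)\le\exp\{-4w_k\sin^2(x/2)\}.
\]
If $|d_k|\le K$ and $|y|\le\pi\sqrt n$, then $x=(y+sd_k)/\sqrt n$ lies in $[-3\pi/2,3\pi/2]$ for large $n$. On this interval $\sin^2(x/2)\ge2x^2/(9\pi^2)$. Also $(y+sd_k)^2\ge y^2/2-s^2K^2$. So the modulus of the product is eventually at most $\exp\{-c_0(y^2/2-s^2K^2)_+\}$, for a constant $c_0>0$. Dominated convergence now gives, almost surely,
\[
I(s)=\sqrt{2\pi/\bar w}\;e^{-\zeta^2/(2\bar w)}\,e^{-vs^2/2}+o(1).
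\]
Since $He=r$, the variable $\zeta$ has mean zero, and its variance is bounded. Thus $1/I(0)=O_p(1)$, and $I(s)/I(0)\pto e^{-vs^2/2}$.

Finally, the conditional characteristic function is Lipschitz in $s$ with constant $\E(|S_1f^\perp|\mid\B)=O_p(1)$. The convergence is therefore uniform on bounded sets. \eop

\subsection{Proof of Lemma \ref{l3}}

If $\varepsilon_n\to0$ almost surely and $N\pto\infty$, then $\varepsilon_N\pto0$. This settles the variance estimators and the remainders of the first type. Conditioning on $\mathcal F_1$ gives, for $f\in\HH$,
\begin{equation}\label{tight}
\E\Big\{N^{-1/2}\sum_{j\le N}f(O_j)\Big\}^2=\E\big\{t(S_1f)^2+(1-t)\|f\|^2\big\}\le2\|f\|^2 .
\end{equation}
Suppose that an estimator is a differentiable function of a sample mean $\bar U_n$. Its remainder is at most $\varepsilon_n\sqrt n\,|\bar U_n-\E\bar U_1|$, where $\varepsilon_n\to0$ almost surely. By \eqref{tight}, applied to each coordinate, the remainder at the random size is $o_p(1)O_p(1)$. Since $L_N$ is tight by \eqref{tight}, C2 follows. \eop

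\subsection{Proof of Theorem \ref{t1}}

Let $m$ be the characteristic function of $\psi(O_1)$. Conditioning first on $\mathcal F_1$, we obtain
\[
\E(e^{isL_N}\mid\B)=e^{is\sqrt tG}\;\E(e^{is\sqrt tR_1}\mid\B)\;m(s/\sqrt N)^{N-n_1}.
\]
Since $m(x)=1-x^2/2+o(x^2)$, C1 gives
\[
\big|m(s/\sqrt N)^{N-n_1}-e^{-s^2(1-t)/2}\big|\le N\big|m(s/\sqrt N)-e^{-s^2/(2N)}\big|\pto0 .
\]
By passing to subsequences, we may assume that $n_1$ tends to infinity or is bounded. In the first case, Lemma~\ref{l2} shows that the middle factor is $e^{-s^2t(1-\rho^2)/2}+o_p(1)$. In the second case $t\pto0$ and $R_1=O_p(1)$, so the same is true. Together with C2, this proves \eqref{main}.

If $\rho=0$, then $G=0$, which gives (i). For (ii), pass to a further subsequence along which $t\pto c^*$, a constant. If $c^*=0$, the claim follows from F1 because $G$ is tight. If $c^*>0$, then $n_1\to\infty$ and $G\dto\Nor(0,\rho^2)$. By F1, the limit of $T_N$ is centred normal with variance $c^*\rho^2+1-c^*\rho^2=1$. \eop

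\subsection{Proof of Theorem \ref{t2}}

If $\rho=0$, apply Theorem~\ref{t1}(i) to a sequence of nearly maximizing rules. Let $\rho>0$, and put $\vartheta_a=\arcsin(\rho\sqrt a)$ and $\vartheta_b=\arcsin(\rho\sqrt b)$. For independent standard normal $\xi_1,\xi_2$, define
\[
M=\max_{\vartheta_a\le\vartheta\le\vartheta_b}(\xi_1\sin\vartheta+\xi_2\cos\vartheta).
\]
We first find its tail, by the planar case of the tube argument of \citet{Hot}. Write $(\xi_1,\xi_2)=\varrho(\sin U,\cos U)$, where $U$ is uniform on the circle and independent of the radius $\varrho$. Then $M=\varrho\cos u$, where $u$ is the angular distance from $U$ to $[\vartheta_a,\vartheta_b]$. Since $z>0$,
\begin{align*}
\Pb(M\ge z)=\Pb(M>z)&=\frac{\vartheta_b-\vartheta_a}{2\pi}\,\Pb(\varrho>z)+\frac1\pi\int_0^{\pi/2}\Pb(\varrho\cos u>z)\,du\\
&=\frac{\vartheta_b-\vartheta_a}{2\pi}\,e^{-z^2/2}+\Pb(\xi_2>z).
\end{align*}
This is the right-hand side of \eqref{arc}.

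\emph{Upper bound.} Take any sequence of rules in $\mathcal R(a,b)$. Every subsequence has a further subsequence along which $(t,G/\rho)\dto(t^*,\xi_1)$. By \eqref{main} and F1,
\[
T_N\dto T^*=\xi_1\sin\Theta+\xi_2\cos\Theta,\qquad\Theta=\arcsin(\rho\sqrt{t^*}),
\]
with $\xi_2$ independent of $(t^*,\xi_1)$. As $T^*\le M$, the portmanteau theorem gives $\limsup\Pb(T_N>z)\le\Pb(M\ge z)$.

\emph{Lower bound.} Let $t^\circ$ be the point of $[a,b]$ nearest to $\{G_+/(\rho^2z)\}^2$. Among the integers $N\le n_1^2$ with $n_1/N\in[a,b]$, choose the smallest one that minimizes $|n_1/N-t^\circ|$. This is a blinded rule, and $t-t^\circ\to0$. Therefore $T_N\dto T^*$, where $\sin\Theta$ is the point of $[\sin\vartheta_a,\sin\vartheta_b]$ nearest to $\xi_1/z$.

For $\vartheta<\pi/2$, the inequality $\xi_1\sin\vartheta+\xi_2\cos\vartheta>z$ is equivalent to $\xi_2>(z-\xi_1\sin\vartheta)/\cos\vartheta$. The derivative of this threshold is $(z\sin\vartheta-\xi_1)/\cos^2\vartheta$, so $\Theta$ minimizes it. If $\vartheta_b=\pi/2$, there are two cases. When $\xi_1>z$, we have $T^*=\xi_1>z$. When $\xi_1<z$, the endpoint $\pi/2$ does not give an exceedance. Thus $\{T^*>z\}=\{M>z\}$ almost surely, and $\liminf\Pb(T_N>z)\ge\Pb(M>z)$.

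The last assertion follows from Lemma~\ref{l1}, because $\vartheta_b>\vartheta_a$ exactly when $\rho>0$. \eop

\subsection{Proof of Lemma \ref{l4}}

Put $\gamma_l=(\sqrt{t_0}-l\sqrt t)/\sqrt{1-t}$. The equation $l^2+\rho^2\gamma_l^2=1$ is the quadratic
\[
(1-t+t\rho^2)\,l^2-2\rho^2\sqrt{tt_0}\,l+\rho^2t_0-(1-t)=0 .
\]
One quarter of its discriminant is
\[
(1-t)\{1-t+(t-t_0)\rho^2\}=(1-t)\{(1-t)(1-\rho^2)+(1-t_0)\rho^2\}\ge0,
\]
and its larger root is $\lambda$. This proves both identities and $\lambda\le1$.

At $l=\lambda_{\rm c}$ we have $\gamma_l=\sqrt{t_0(1-t)}-\sqrt{t(1-t_0)}$ and $l^2+\gamma_l^2=1$. Hence $l^2+\rho^2\gamma_l^2\le1$, with strict inequality if $\rho<1$ and $t\ne t_0$. So $\lambda_{\rm c}$ lies between the roots, and strictly so in that case. The cases $t=t_0$ and $\rho=0$ follow by substitution. \eop

\subsection{Proof of Theorem \ref{t3}}

After changing $N$ on a blinded event of vanishing probability, we may assume that $t\le b$.

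\emph{Step 1: the regression is consistent.} We claim that, for fixed $f\in\HH$,
\begin{equation}\label{unif}
\sup_{h\in\mathcal H_k}\Big|\,\|f-(h,h)\|_k^2-\|f-[h]\|^2\Big|\pto0 .
\end{equation}
Let $Q_k$ be the empirical law of the $k$ control observations. For any $F\in L^2(Q)$, the Cauchy--Schwarz inequality gives
\[
\E\sum_{C\in\Pi_k}|(Q_k-Q)(F1_C)|\le(J_k\,QF^2/k)^{1/2}.
\]
Take $F=f_2$ and $F=1$. Uniformly over $\mathcal H_k$, the quantities $(Q_k-Q)(f_2h)$, $(Q_k-Q)h^2$ and $K_k(Q_k-Q)h$ are then $O_p(K_k^2\sqrt{J_k/k})=o_p(1)$. In addition, $(Q_k-Q)f_2^2\pto0$ and $K_kQ_kf_2\pto0$. Expanding the empirical variance of $f_2-h$, and treating the other arm in the same way, proves \eqref{unif}.

By martingale convergence and truncation, there are $h_k\in\mathcal H_k$ with $h_k\to g$ in $L^2(H)$. The minimizing property of $\widehat g_\ell$, C3 and \eqref{unif} with $f=\psi$ give
\[
\|\psi-[\widehat g_\ell]\|\le\|\psi-[h_k]\|+o_p(1)=\|\chi\|+o_p(1).
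\]
Since $\|\psi-[\widehat g_\ell]\|^2=\|\chi\|^2+\|[\widehat g_\ell-g]\|^2$, we obtain $\|[\widehat g_\ell-g]\|\pto0$. Then \eqref{unif} with $f=0$ gives $\widehat\rho\pto\rho$.

\emph{Step 2: expansion.} Constants cancel in $D$, so
\[
D=\sqrt{1-t}\sum_\ell n_1^{-1/2}\sum_{j\in I_\ell}[\widehat g_\ell](O_j)-\sqrt t\sum_\ell\frac{|I_\ell|}{n_1}\,S_2[\widehat g_\ell].
\]
Given the other half of the pilot, $n_1^{-1/2}\sum_{j\in I_\ell}[\widehat g_\ell-g](O_j)$ is centred with variance at most $\|[\widehat g_\ell-g]\|^2$. The same holds for $S_2[\widehat g_\ell-g]$ given $\mathcal F_1$. Therefore
\[
D=\sqrt{1-t}\,G-\sqrt t\,G_2+o_p(1).
\]
The weights \eqref{lam} are uniformly continuous on $[0,1]\times[0,b]\times[0,1]$, and $T_N$ and $D$ are tight. We may thus evaluate the weights at $(\rho,t,t_*)$, and from now on $\lambda$ and $\gamma$ denote these values. By C2 and the first identity of Lemma~\ref{l4},
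\begin{equation}\label{exp}
\widetilde T=\sqrt{t_*}\,G+\lambda\big(\sqrt t\,R_1+\sqrt{1-t}\,R_2\big)+\kappa\,G_2+o_p(1),
\end{equation}
where
\begin{equation}\label{kap}
\kappa=\lambda\sqrt{1-t}-\gamma\sqrt t=\frac{\lambda-\sqrt{tt_*}}{\sqrt{1-t}}\ge\sqrt{1-t_*}.
\end{equation}
The pair $(\sqrt{t_*},\kappa)$ is an orthogonal transform of $(\lambda,\gamma)$, so $t_*+\kappa^2=\lambda^2+\gamma^2$. With the second identity of Lemma~\ref{l4}, this gives
\begin{equation}\label{var}
\lambda^2(1-\rho^2)+\kappa^2\rho^2=1-t_*\rho^2 .
\end{equation}

\emph{Step 3: the limit.} We have $N-n_1\ge n_1(1-b)/b\to\infty$. By the central limit theorem, the characteristic function of $(G_2,R_2)$ given $\mathcal F_1$ converges, uniformly on bounded sets, to that of independent centred normals with variances $\rho^2$ and $1-\rho^2$. The coefficients in \eqref{exp} are bounded and $\B$-measurable. Lemma~\ref{l2} for $R_1$, together with \eqref{var}, yields $\widetilde T\approx_\B\Nor(\sqrt{t_*}G,1-t_*\rho^2)$. Since $G\dto\Nor(0,\rho^2)$, F1 gives $\widetilde T\dto\Nor(0,1)$.

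If $t=t_0$, then $\widetilde T=T_N$ by Lemma~\ref{l4}. If $t\pto t_*$, then $(\lambda,\gamma)\pto(1,0)$. If $\rho=0$, then $\lambda=1$ and $D\pto0$. In both cases $\widetilde T-T_N\pto0$. \eop

\subsection{Proof of Theorem \ref{t4}}

\emph{Step 1: likelihood ratios.} Only the first $\lfloor n_1/a\rfloor$ units are ever used. Since $|\tanh x-x|\le x^2\min(1,|x|)$, the normalizing constants of $P_f$ and $Q_f$ are $1+o(1/n_1)$. Also $\log(1+\tanh x)=x-x^2/2+o(x^2)$ as $x\to0$, and the largest value of $|f_1|$ or $|f_2|$ in the sample is $o_p(\sqrt{n_1})$. By the strong law, the log-likelihood ratio of $\Pb_f$ to $\Pb$ on the first $n$ units is
\begin{equation}\label{lan}
n_1^{-1/2}\sum_{j\le n}f(O_j)-\frac{n}{2n_1}\|f\|^2+o_p(1),
\end{equation}
uniformly in $n\le n_1/a$. By Le Cam's first lemma, all the $\Pb_f$ are mutually contiguous on these units \citep[Chapter~6]{vdV}. In particular, \eqref{exp} holds under each of them.

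The ratios $dP_f/dP$ and $dQ_f/dQ$ are eventually at most $3$. They differ from $1$ in $L^2$ by at most $\{\|f\|+o(1)\}/\sqrt{n_1}$. Computing means and variances, conditionally on $\mathcal F_1$ for the second stage, gives
\begin{equation}\label{mom}
\limsup\E_f(G^2+R_1^2+G_2^2+R_2^2)\le C(1+\|f\|^2),
\end{equation}
where $C$ depends only on $a$.

\emph{Step 2: proof of \eqref{loc} and of validity.} Put $x=\langle[g],f\rangle$ and $y=\langle\chi,f\rangle$, so that $x+y=\langle\psi,f\rangle$. We first show that, under $\Pb_f$,
\begin{equation}\label{R1}
R_1\approx_\B\Nor(y,1-\rho^2).
\end{equation}
Let $V$ be complex and $\B$-measurable with $|V|\le1$. Along subsequences, $(V,S_1[g_f])$ converges in law under $\Pb$ to some $(V^*,U_1)$. Apply Lemma~\ref{l2} to the linear combinations of $\chi$ and $f^\perp$. It shows that $(R_1,S_1f^\perp)$ converges jointly with this pair to a centred Gaussian vector $(R^*,U_2)$ that is independent of $(V^*,U_1)$. The covariance of $R^*$ and $U_2$ is $\langle\chi,f^\perp\rangle=y$.

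The pilot likelihood ratios are uniformly integrable by contiguity. With $m(s)=e^{isy-s^2(1-\rho^2)/2}$, expansion \eqref{lan} therefore gives
\begin{align*}
\E_f\big[V\{e^{isR_1}-m(s)\}\big]\to{}&\E\big[V^*e^{U_1-\|[g_f]\|^2/2}\big]\\
&\times\E\big[\{e^{isR^*}-m(s)\}\,e^{U_2-\|f^\perp\|^2/2}\big]=0 .
\end{align*}
Choose $V$ so that the left-hand side equals $\E_f|\E_f(e^{isR_1}\mid\B)-m(s)|$. This proves \eqref{R1}. By \eqref{mom}, the convergence is uniform for bounded $s$.

Put $q_t=\sqrt{(1-t)/t}$. Under $\Pb_f$, the later units are still independent of $\mathcal F_1$. Le Cam's third lemma applies along every deterministic sequence of second-stage sizes for which $t$ converges in $[a,b]$. Consequently, uniformly over these sizes and for bounded arguments, the characteristic function of $(G_2,R_2)$ given $\mathcal F_1$ is within $o(1)$ of that of independent $\Nor(q_tx,\rho^2)$ and $\Nor(q_ty,1-\rho^2)$ variables.

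Insert these facts in \eqref{exp}. The variance is \eqref{var}, and by \eqref{kap} the mean is
\[
\sqrt{t_*}\,G+\lambda y\big(\sqrt t+q_t\sqrt{1-t}\big)+\kappa q_tx=\sqrt{t_*}\,(G-x)+\lambda(x+y)/\sqrt t .
\]
This proves \eqref{loc}.

The result also applies to $T_{N_0}$, which is the corrected statistic of the rule $N_0$. For a local null $f$, the right-hand side of \eqref{loc} is the same for $N$ and $N_0$. By F2, their conditional rejection probabilities differ by $o(1)$ in $L^1(\Pb_f)$. Also $G-x\dto\Nor(0,\rho^2)$ under $\Pb_f$, so $\Pb_f(T_{N_0}>z)\to\alpha$. Thus $\E_f\widetilde\phi^B\to\alpha$ uniformly in $B$, and $\widetilde\phi$ is valid.

Now let $\phi$ be valid, and put $\Delta=\phi-\widetilde\phi$, so that $\phi^B-\widetilde\phi^B=1_B\Delta$. For a local null $f'$, take $B=\{\E_{f'}(\Delta\mid\B)>0\}$. This gives
\begin{equation}\label{cond}
\E_{f'}\{\E_{f'}(\Delta\mid\B)\}_+\to0 .
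\end{equation}

\emph{Step 3: least favourable nulls.} Fix a local alternative $f$. For $u\in[a,b]$, let $\lambda_u$, $\kappa_u$ and $q_u$ be the values of $\lambda$, $\kappa$ and $q_t$ at $t=u$. They are positive Lipschitz functions of $u$, because the radicand in \eqref{lam} is at least $(1-b)^2$. Define
\[
\Gamma_u=\lambda_u\sqrt u\,\chi+\frac{\kappa_u}{q_u}[g],\qquad
\epsilon_u=\frac{\langle\psi,f\rangle}{\langle\psi,\Gamma_u\rangle},\qquad
f_u=f-\epsilon_u\Gamma_u .
\]
The denominator $\lambda_u\sqrt u(1-\rho^2)+\kappa_u\rho^2/q_u$ is positive and continuous. So $\epsilon_u$ is positive and bounded, and $f_u$ is a local null of bounded norm. We have
\[
n_1^{-1/2}\sum_{j\le N}\Gamma_u(O_j)=\lambda_u\sqrt u\,(R_1+q_tR_2)+\frac{\kappa_u}{q_u}(G+q_tG_2).
\]
When $u=t$, the coefficients of $R_1$, $R_2$ and $G_2$ agree with those in \eqref{exp}.

Let $\Lambda_u$ be the likelihood ratio of $\Pb_f$ to $\Pb_{f_u}$ for the data on which $\phi$ is based. Since $N$ is determined by the pilot, this is the product of the ratios over the first $N$ units. By \eqref{lan},
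\[
\log\Lambda_u=\epsilon_u(\widetilde T-z)+\log V_u+E_u,
\]
where
\begin{align*}
\log V_u&=\epsilon_uz+\epsilon_u\Big(\frac{\kappa_u}{q_u}-\sqrt{t_*}\Big)G-\frac{\|f\|^2-\|f_u\|^2}{2t},\\
|E_u|&\le C|t-u|\,(|R_1|+|R_2|+|G_2|)+o_p(1).
\end{align*}
The variable $V_u$ is $\B$-measurable, and $V_u\le e^{C(1+|G|)}$. The constant $C$ does not depend on $u$.

\emph{Step 4: the Neyman--Pearson comparison.} Fix $K,\eta>0$ and an integer $J$. Partition $[a,b]$ into $J$ intervals of length at most $1/J$, and choose a point $u$ in each. For any sequence $B\in\B$, let $B_u$ be the part of $B\cap\{|G|\le K\}$ on which $t$ lies in the interval of $u$. By \eqref{cond}, $\limsup\E_{f_u}(1_{B_u}V_u\Delta)\le0$. Moreover,
\[
\E_f(1_{B_u}\Delta)-\E_{f_u}(1_{B_u}V_u\Delta)=\E_f\Big[1_{B_u}\Delta\big\{1-e^{-\epsilon_u(\widetilde T-z)-E_u}\big\}\Big].
\]
We have $\Delta\le0$ when $\widetilde T>z$, and $\Delta\ge0$ otherwise. On $\{|E_u|\le\eta\}$, the integrand is therefore at most $(e^\eta-1)1_{B_u}$. The complement contributes at most
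\[
\Pb_f(B_u,\,|E_u|>\eta)+e^{C(1+K)}\,\Pb_{f_u}(B_u,\,|E_u|>\eta).
\]
By \eqref{mom} and Chebyshev's inequality, the upper limit of this expression is at most $C_K/(J\eta)^2$, where $C_K$ does not depend on $u$, $J$ or $\eta$. Summing over the $J$ intervals gives
\[
\limsup\E_f(1_B\Delta)\le\limsup\Pb_f(|G|>K)+(e^\eta-1)+\frac{C_K}{J\eta^2}.
\]
Let $J\to\infty$, then $\eta\to0$, and then $K\to\infty$. The right-hand side tends to zero. Since the sequence $B$ was arbitrary, the proof is complete. \eop

\section{Examples}\label{sB}

\begin{exam}[Equal means]
Let the outcomes be real, with common mean $\theta$, and use the sample means. By Lemma~\ref{l1}, $\rho=0$ means $(x-\theta)\,dP=(x-\theta)\,dQ$. Then $P$ and $Q$ agree outside $\{\theta\}$, and hence everywhere. So the Wald test of equal means is asymptotically valid under all blinded rules if and only if $P=Q$.
\end{exam}

\begin{exam}[Binary outcomes]
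Let the outcomes be Bernoulli with parameters $p_1,p_2\in(0,1)$, and put $v_j=p_j(1-p_j)$. For the log odds, $\varphi_j(x)=(x-p_j)/v_j$. Both $\varphi_1\,dP$ and $\varphi_2\,dQ$ put mass $1$ at $1$ and mass $-1$ at $0$, so $\rho=0$ for all $p_1,p_2$. Wald inference on the odds ratio is thus asymptotically valid under every blinded rule satisfying C1 and for every margin, although the arms are not exchangeable. For the risk difference, in contrast,
\[
\rho=\frac{|v_1-v_2|}{\sqrt{(v_1/r+v_2)(rv_1+v_2)}} .
\]
\end{exam}

\begin{exam}[A threshold rule]\label{e3}
Take equal means, $r=1$, $\tau_1^2>\tau_2^2$ and $0<a<b<1$. Set $N=\lceil n_1/b\rceil$ if the pooled pilot mean exceeds a planning value, and $N=\lfloor n_1/a\rfloor$ otherwise. Suppose that the planning value is the true mean. The pooled mean has correlation $c=(\tau_1^2-\tau_2^2)/(\tau_1^2+\tau_2^2)$ with $S_1\psi$.

Let $p(u)$ be the probability that a standard bivariate normal vector with correlation $u$ lies in $(0,\infty)\times(z,\infty)$. By C2 and the central limit theorem, the type~I error converges to $\alpha+p(c\sqrt b)-p(c\sqrt a)$. This exceeds $\alpha$, because $p'(u)$ is the bivariate normal density at $(0,z)$. By Theorem~\ref{t3}, the corrected test has limiting type~I error $\alpha$ under the same rule.
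\end{exam}

\end{document}
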